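\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Quadratic Convergence of Iterative Refinement for\\
Semidefinite Optimization by a Single Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Refinement (IR) builds an accurate solution from calls to a
solver of fixed precision. Mohammadisiahroudi, Augustino, Sampourmahani,
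and Terlaky showed that their IR scheme for semidefinite optimization
(SDO) reduces the duality gap quadratically, without nondegeneracy or
strict complementarity. We give a simpler proof. One substitution turns
the solver's guarantee into the desired conclusion, and so yields strict
feasibility and the quadratic rate together. Since the substitution is
invertible, it also identifies every possible run of the method and shows
that the rate is sharp. Finally, we show that the same substitution
preserves the condition number of the Newton systems that arise when the
solver is a Quantum Interior Point Method (QIPM).
\end{abstract}

\noindent\textbf{Keywords:} Iterative Refinement, Semidefinite
Optimization, Quadratic Convergence, Scaling

\section{Introduction}\label{sec:intro}

In semidefinite optimization (SDO), a linear function is minimized over
an affine section of the cone of positive semidefinite matrices. Let
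$\Scal^n$ be the space of real symmetric $n\times n$ matrices, with inner
product $U\bullet V=\operatorname{tr}(UV)$. Given
$A_1,\dots,A_m,C\in\Scal^n$ and $b\in\R^m$, write
$\Acal X=(A_i\bullet X)_{i=1}^m$ and $\Acal^*y=\sum_{i=1}^m y_iA_i$. The
primal and dual problems are
\begin{align}
 &\inf_X\,\{C\bullet X:\ \Acal X=b,\ X\succeq0\},\tag{P}\label{P}\\
 &\sup_{y,S}\,\{b^\top y:\ \Acal^*y+S=C,\ S\succeq0\}.\tag{D}\label{D}
\end{align}
The duality gap of a feasible triple $(X,y,S)$ is
$C\bullet X-b^\top y=X\bullet S$.

The Iterative Refinement (IR) method of Mohammadisiahroudi et
al.~\cite{MAST} solves \eqref{P}--\eqref{D} with an oracle that returns
strictly feasible solutions of gap at most a fixed $\epsilon<1$. Their
main theorem \cite[Theorem~2]{MAST} states that\footnote{Statement
numbers and comparisons refer to the arXiv version of December 2023.}
\[
 X^{(k+1)}\bullet S^{(k+1)}\le\epsilon\bigl(X^{(k)}\bullet S^{(k)}\bigr)^2 .
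\]
It is accompanied by the strict feasibility of the iterates
\cite[Theorem~1]{MAST} and a doubly logarithmic iteration bound
\cite[Corollary~1]{MAST}. We prove all three statements, for the same
algorithm and the same oracle.

\subsection{Related work}

\textbf{Iterative refinement.} IR originated as a method for linear
systems \cite{Wil}. Gleixner, Steffy, and Wolter \cite{GSW} developed it
for linear optimization. They showed that shifting and scaling a problem
rescales its primal and dual violations, and rescales its complementarity
violation by the product of the two scaling factors. Weber, Sager, and
Gleixner \cite{WSG} present this equivalence for quadratic optimization,
and Graven and Nannicini \cite[Proposition~1]{GN} use the linear case to
study refinement in the original variables. The idea behind our
Lemma~\ref{lem:sub} is that of \cite{GSW}.

\medskip\noindent
\textbf{Convergence rates.} The only earlier proof of the SDO theorem
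that we know is the one in \cite{MAST}. It checks primal feasibility of
the update, expands the new dual slack to check dual feasibility, and
then expands the slack again inside the inner product to estimate the
gap. That proof is already short and elementary, and ours rests on the
same scaling of the gap, so the gain is modest: these three computations
become one substitution. A shift of the primal variable also appears in
\cite[Section~4]{MAST}, after the convergence proof, where it is used to
put the refining problem in standard form.

\medskip\noindent
\textbf{Quantum interior point methods.} The oracle that motivates
\cite{MAST} is the inexact feasible Quantum Interior Point Method (QIPM)
of Augustino et al.~\cite{ANTZ}. A similar combination has been proposed
for second-order cones \cite{SOCO}. For linear optimization with oracles
that return basic solutions, Graven and Nannicini \cite{GN} show that the
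refining solutions can grow exponentially, which is an obstacle for
solvers whose cost is polynomial in the solution size. We meet a related
obstacle for interior point oracles.

\subsection{Contributions of this paper}

\begin{itemize}
\item \textbf{A proof by one substitution:} We show that the possible
outcomes of a refinement step with scaling factor $\eta$ are exactly the
strictly feasible solutions of gap at most $\epsilon/\eta^2$. The main
theorem is the case $\eta=1/(X\bullet S)$. Its proof uses no outside
result.

\item \textbf{Sharpness:} The same lemma shows that the bound on the gap
can be attained on every strictly feasible instance. We also determine in
what sense the iterates approach the optimal set.

\item \textbf{Conditioning:} We show that refinement alone does not keep
the Newton systems well conditioned. The QIPM running time in
\cite[Theorem~7]{MAST} is a separate claim, which we do not reprove.
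\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:IR} describes
the method and proves the lemma, and Section~\ref{sec:conv} derives the
convergence results. Section~\ref{sec:qipm} concerns QIPMs, and
Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

A feasible triple is \emph{strictly feasible} if $X\succ0$ and $S\succ0$.
For $t>0$, the strictly feasible triples of gap at most $t$ form the set
\[
 \Fcal(t)=\{(X,y,S):\ \Acal X=b,\ \ \Acal^*y+S=C,\ \
 X\succ0,\ \ S\succ0,\ \ X\bullet S\le t\}.
\]

As in \cite{MAST}, we assume that $A_1,\dots,A_m$ are linearly
independent and that a strictly feasible triple
$(X^{(0)},y^{(0)},S^{(0)})$ exists. Then, for each $\mu>0$, there is a
strictly feasible triple with $XS=\mu I$ \cite[Chapter~3]{dK}. These
triples form the \emph{central path}, and their gaps $n\mu$ take every
positive value. This fact is used only in Section~\ref{sec:sharp}.

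\section{Iterative Refinement for SDO}\label{sec:IR}

We first recall the refining problems, the oracle, and the algorithm of
\cite[Section~3]{MAST}.

\begin{definition}\label{def:ref}
Let $(X,y,S)$ be feasible and let $\eta>0$. The \emph{refining problems}
are
\begin{align*}
 &\min_{\bar X}\,\{\eta S\bullet\bar X:\
     \Acal\bar X=0,\ \bar X\succeq-\eta X\},\\
 &\max_{\bar y,\bar S}\,\{-\eta X\bullet\bar S:\
     \Acal^*\bar y+\bar S=\eta S,\ \bar S\succeq0\}.
\end{align*}
An \emph{oracle answer} is any strictly feasible solution of this pair
with gap at most $\epsilon$, that is, any $(\bar X,\bar y,\bar S)$ with
\begin{equation}\label{eq:oracle}
 \Acal\bar X=0,\quad \Acal^*\bar y+\bar S=\eta S,\quad
 \eta X+\bar X\succ0,\quad \bar S\succ0,\quad
 (\eta X+\bar X)\bullet\bar S\le\epsilon .
\end{equation}
The corresponding \emph{update} is
\begin{equation}\label{eq:update}
 X^+=X+\bar X/\eta,\qquad y^+=y+\bar y/\eta,\qquad S^+=C-\Acal^*y^+ .
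\end{equation}
\end{definition}

\begin{algorithm}[ht]
\caption{The IR method of \cite{MAST}}\label{alg:IR}
\textbf{Input:} Data $(\Acal,b,C)$ and tolerances
$0<\tilde\epsilon<\epsilon<1$.\\
Call the oracle on \eqref{P}--\eqref{D} to get
$(X^{(1)},y^{(1)},S^{(1)})\in\Fcal(\epsilon)$, and set $k\gets1$.\\
\textbf{While} $g_k:=X^{(k)}\bullet S^{(k)}>\tilde\epsilon$:
\begin{enumerate}
\item Get an oracle answer at $(X^{(k)},y^{(k)},S^{(k)})$ with
      $\eta=1/g_k$.
\item Let $(X^{(k+1)},y^{(k+1)},S^{(k+1)})$ be the update
      \eqref{eq:update}, and set $k\gets k+1$.
\end{enumerate}
\end{algorithm}

The following lemma describes one step completely.

\begin{lemma}\label{lem:sub}
For every feasible $(X,y,S)$ and every $\eta>0$, the set of possible
updates is $\Fcal(\epsilon/\eta^2)$.
\end{lemma}

\begin{proof}
Under the invertible substitution
$(\bar X,\bar y,\bar S)=\eta\,(X'-X,\ y'-y,\ S')$, the five conditions
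in \eqref{eq:oracle} become, in order,
\[
 \Acal X'=\Acal X,\quad \Acal^*y'+S'=\Acal^*y+S,\quad
 X'\succ0,\quad S'\succ0,\quad X'\bullet S'\le\epsilon/\eta^2 .
\]
The first two right-hand sides are $b$ and $C$. Hence these conditions
define $\Fcal(\epsilon/\eta^2)$, and the second shows that $(X',y',S')$
is the update \eqref{eq:update}.
\end{proof}

\section{Quadratic Convergence of Iterative Refinement}\label{sec:conv}

The main theorem now follows from the choice of $\eta$.

\begin{theorem}[{\cite[Theorems~1 and~2]{MAST}}]\label{thm:main}
All iterates of Algorithm~\ref{alg:IR} are strictly feasible, and every
iteration satisfies
\[
 X^{(k+1)}\bullet S^{(k+1)}\le\epsilon\bigl(X^{(k)}\bullet S^{(k)}\bigr)^2 .
\]
\end{theorem}

\begin{proof}
The first iterate is strictly feasible. If iterate $k$ is, then
Lemma~\ref{lem:sub} with $\eta=1/g_k$ places iterate $k+1$ in
$\Fcal(\epsilon g_k^2)$.
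\end{proof}

\begin{corollary}[{\cite[Corollary~1]{MAST}}]\label{cor:count}
We have $g_k\le\epsilon^{2^k-1}$. Thus Algorithm~\ref{alg:IR} makes at
most $\lceil\log_2(1+\log\tilde\epsilon/\log\epsilon)\rceil$ oracle
calls, which is $\Ocal(\log\log(1/\tilde\epsilon))$ for fixed $\epsilon$.
\end{corollary}

\begin{proof}
From $\epsilon g_1\le\epsilon^2$ and
$\epsilon g_{k+1}\le(\epsilon g_k)^2$ we get
$\epsilon g_k\le\epsilon^{2^k}$. So $g_k\le\tilde\epsilon$ once
$2^k-1\ge\log\tilde\epsilon/\log\epsilon$.
\end{proof}

If the oracle may return boundary points, replace $\succ$ by $\succeq$ in
\eqref{eq:oracle} and in $\Fcal(t)$. The same proofs then give feasible
iterates with the same bounds.

The three statements from the introduction are now proved. The rest of
the paper draws further consequences.

\subsection{Sharpness and Distance to the Optimal Set}\label{sec:sharp}

Because Lemma~\ref{lem:sub} is an equality of sets,
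Theorem~\ref{thm:main} has a converse. By a \emph{run} we mean a sequence
of iterates that Algorithm~\ref{alg:IR}, without its stopping test,
produces for some choice of oracle answers.

\begin{corollary}\label{cor:runs}
The runs are exactly the sequences of strictly feasible triples whose
gaps satisfy $g_1\le\epsilon$ and $g_{k+1}\le\epsilon g_k^2$ for all $k$.
An oracle answer always exists, and some run has $g_k=\epsilon^{2^k-1}$
for all $k$.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:sub}, applied at each step. For the
others, take points of the central path with the required gaps.
\end{proof}

The lemma also shows that the order two comes from the choice of $\eta$.
The choice $\eta=g_k^{-p/2}$ gives $g_{k+1}\le\epsilon g_k^p$ for any
$p>1$, and $\eta=\sqrt{\epsilon/\tilde\epsilon}$ reaches the target in
one step. A bound on the number of calls therefore says nothing by itself
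about the total work.

In \cite{MAST}, the theorem is also described as quadratic convergence
toward the optimal set. This holds in the R-quadratic sense, by a
standard error bound argument; see Sturm \cite{Sturm} for error bounds
with explicit exponents. Let $\Zcal^*$ be the set of pairs $(X,S)$ that
come from feasible triples of gap zero, and let $d_k$ be the Frobenius
distance from $(X^{(k)},S^{(k)})$ to $\Zcal^*$.

\begin{corollary}\label{cor:dist}
There are $c,\theta>0$, depending only on $(\Acal,b,C)$, such that every
run satisfies $d_k\le c\,\epsilon^{\theta(2^k-1)}$.
\end{corollary}

\begin{proof}
Let $K$ be the set of feasible pairs $(X,S)$ with $X\bullet S\le1$. It is
closed and semialgebraic. On $K$ we have
$(X-X^{(0)})\bullet(S-S^{(0)})=0$, since the factors lie in the kernel of
$\Acal$ and the range of $\Acal^*$. Hence
\[
 X\bullet S^{(0)}+X^{(0)}\bullet S\le1+X^{(0)}\bullet S^{(0)},
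\]
and $K$ is compact because $X^{(0)},S^{(0)}\succ0$. The gap takes
arbitrarily small values on $K$, so its zero set $\Zcal^*$ is nonempty.

The \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} states that if
$f$ and $h$ are continuous semialgebraic functions on a compact
semialgebraic set, and $h$ vanishes wherever $f$ does, then
$|h|\le c|f|^\theta$ for some $c,\theta>0$. Apply it on $K$, with $f$ the
gap and $h$ the distance to $\Zcal^*$, and use Corollary~\ref{cor:count}.
\end{proof}

The next example shows that the iterates need not converge to a point,
and that $d_{k+1}/d_k$ need not tend to zero.

\begin{example}\label{ex}
Let $n=3$, $m=1$, $A_1=I$, $b=1$, and $C=\diag(0,0,1)$. The strictly
feasible triples are given by
\[
 X\succ0,\quad \operatorname{tr}X=1,\quad y=-t,\quad
 S=\diag(t,t,1+t),\quad t>0,
\]
and have gap $t+X_{33}$. A feasible pair is optimal exactly when $S=C$
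and the third row of $X$ is zero. Put $s_k=\epsilon^{2^k-1}/2<1/2$. At
step $k$, take $t=s=s_k$ and
\[
 X^{(k)}=\begin{pmatrix}\frac{1-s}2&0&0\\0&\frac{1-s}2&0\\0&0&s\end{pmatrix}
 \ (k\text{ odd}),\qquad
 X^{(k)}=\begin{pmatrix}\frac{3(1-s)}4&0&\frac{\sqrt s}2\\
   0&\frac{1-s}4&0\\ \frac{\sqrt s}2&0&s\end{pmatrix}
 \ (k\text{ even}).
\]
These triples are strictly feasible with gaps $\epsilon^{2^k-1}$, so they
form a run by Corollary~\ref{cor:runs}. The entry $X^{(k)}_{11}$ has the
two limit points $1/2$ and $3/4$. For odd $k$, comparison with the
optimal pair $(\diag(\frac12,\frac12,0),C)$ gives $d_k\le3s_k$. The
off-diagonal entries of $X^{(k+1)}$ give
$d_{k+1}\ge\sqrt{s_{k+1}/2}=\sqrt\epsilon\,s_k$. Thus
$d_{k+1}/d_k\ge\sqrt\epsilon/3$ for all odd $k$.
\end{example}

\section{Application to Quantum Interior Point Methods}\label{sec:qipm}

The cost bound for the QIPM of \cite{ANTZ} is polynomial in the condition
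number $\kappa$ of its Newton systems. Let $Q$ be a linear isometry from
$\R^{n(n+1)/2-m}$ onto the kernel of $\Acal$. For the
Alizadeh--Haeberly--Overton direction \cite{AHO}, which is the case
treated in \cite[Theorem~5]{MAST}, the coefficient matrix at $(X,S)$
represents the map
\[
 M(X,S):(\lambda,\Delta y)\longmapsto
 H\bigl((Q\lambda)S-X(\Acal^*\Delta y)\bigr),
 \qquad H(B)=\tfrac12(B+B^\top).
\]
We set $\kappa=\infty$ when this map is singular.

\begin{proposition}\label{prop:cond}
Consider a strictly feasible point of a refining pair, and let
$(X',y',S')$ be the triple that corresponds to it under the substitution
in Lemma~\ref{lem:sub}. The Newton system at that point has the same
condition number as $M(X',S')$. For the instance of Example~\ref{ex},
this number exceeds $1/(2\,X'\bullet S')$.
\end{proposition}

\begin{proof}
The refining pair has the same operator $\Acal$, and its conic variables
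are $\eta X+\bar X=\eta X'$ and $\bar S=\eta S'$. Its coefficient matrix
is therefore $M(\eta X',\eta S')=\eta M(X',S')$.

In Example~\ref{ex} we have $S'=\diag(t,t,1+t)$ with
$0<t<X'\bullet S'$. The matrices $U=\diag(1,-1,0)$ and
$V=e_1e_3^\top+e_3e_1^\top$ lie in the kernel of $\Acal$, and
\[
 H(US')=tU,\qquad H(VS')=(t+\tfrac12)V .
\]
Taking $\Delta y=0$, we see that the smallest singular value of
$M(X',S')$ is at most $t$ and the largest is at least $t+\frac12$. Their
ratio exceeds $1/(2t)$.
\end{proof}

Suppose that, on this instance, the output of Algorithm~\ref{alg:IR} is
reached by a Newton step that divides the gap by at most a constant $r$,
as in a short-step method. That step starts from a point with
$X'\bullet S'\le r\tilde\epsilon$, so its system has
$\kappa>1/(2r\tilde\epsilon)$. The condition numbers met during IR
therefore have no bound in terms of the input data alone, contrary to the
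closing remark of \cite[Section~5.2]{MAST}.

The estimate behind that remark is proportional to $\omega^2/\mu$, where
$\omega$ bounds the eigenvalues of $X$ and $S$ and $\mu=X\bullet S/n$.
Refinement multiplies $\mu$ by $\eta^2$, but it also multiplies $\omega$
by $\eta$. For this estimate to support the running time in
\cite[Theorem~7]{MAST}, the parameter $\omega$ must bound the scaled
variables, and it then depends on the target precision.
Proposition~\ref{prop:cond} is not a lower bound on quantum running time,
and it does not address preconditioned systems.

\section{Conclusion}\label{sec:concl}

Solving a refining pair to gap $\epsilon$ is the same task as solving the
original pair to gap $\epsilon/\eta^2$. This fact gives the strict
feasibility and quadratic convergence theorems of \cite{MAST} at once,
together with their converse. It also shows that any saving in total work
must come from how the oracle exploits the shifted data. Finding SDO
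oracles for which such a saving can be proved is a natural direction for
further work.

\end{document}
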